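# FINITE-SAMPLE COVERAGE OF BAYESIAN LIMITS FOR BRIDGE SAMPLING WITH INDEPENDENT DRAWS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The likelihood theory of Monte Carlo integration treats the baseline measure as unknown. Its error assessments are asymptotic, and Kong, McCullagh, Meng and Nicolae (2006) suggested that a Bayesian version may be self-defeating. We study the ratio of two normalizing constants, given independent draws from the two distributions. We use a flat improper prior for the log baseline measure, modified by one unfavorable imaginary draw for each end of the interval. The posterior is explicit, and we prove that its credible limits have at least their nominal frequentist coverage for every pair of densities, every pair of sample sizes and every level. No moment or overlap condition is needed. The same guarantee holds for sharper limits obtained from the null vector of a complex Gaussian matrix. When the expected overlap count diverges and the overlap stays away from one, both intervals agree to first order with the efficient Wald interval. For any fixed number of connected samplers, group averaging over blocks of independent draws preserves the guarantee and approaches the information bound as the blocks grow.

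*Key words and phrases.* Bayesian bootstrap; Bernstein polynomials; Biased sampling; B-splines; Free energy; Gaffke's test; Normalizing constants.

## 1. INTRODUCTION AND OVERVIEW

1.1. **The need for reliable error bounds.** Let $q_1,q_2$ be non-negative measurable functions on a measure space $(\Gamma,\mu)$, with $0<c_r=\int q_r\,d\mu<\infty$. Let $P_r$ have density $p_r=q_r/c_r$. Computing a Bayes factor, a missing-data likelihood ratio or a free energy difference amounts to computing $\gamma=c_2/c_1$.

Our data are independent draws $x_i\sim P_{y_i}$, $i=1,\dots,n$. The labels are fixed by design, and $n_r=nf_r$ of them equal $r$. We write
$$w_i=q_2(x_i)/q_1(x_i)\in[0,\infty],$$
and ignore the null event that some $q_{y_i}(x_i)$ vanishes. The standard estimate $\hat\gamma$ (Bennett, 1976; Meng and Wong, 1996) solves
$$\sum_{i=1}^n\frac{\hat\gamma}{n_1\hat\gamma+n_2w_i}=1. \tag{1.1}$$
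The asymptotic variance of $\log\hat\gamma$ is
$$\frac{1-o_{12}}{H},\qquad\text{where}\quad o_{12}=\int\frac{p_1p_2}{f_1p_1+f_2p_2}\,d\mu,\quad H=nf_1f_2\,o_{12}. \tag{1.2}$$
Following Micaletto (2026), we call $H$ the overlap count. Formula (1.2) is least trustworthy in difficult problems, where it is most needed. Micaletto describes an experiment in which the reported standard error was about 1.0 and the actual one about 4.8.

1.2. **A review of the Bayesian paradox.** Kong et al. (2003) regard $\mu$ as the parameter, as in the biased sampling model of Vardi (1985). With $\mu_i=\mu(\{x_i\})$, the likelihood is proportional to
$$c_1(\mu)^{-n_1}c_2(\mu)^{-n_2}\prod_{i=1}^n\mu_i . \tag{1.3}$$
Then $\hat\gamma$ is the maximum likelihood estimate, and (1.2) is the information bound (Gill et al., 1988).

A posterior distribution would be the natural finite-sample complement to this theory. However, Kong et al. (2006, Section 6.1) argue that constructing a suitable prior for $\mu$ may be harder than the original integration, and that the computation threatens an infinite regress. Wasserman (2004, Example 11.10) likewise presents normalizing constants as a difficulty for Bayesian inference. Posteriors of Dirichlet type have since been used for free energies (Habeck, 2012). The question we address is whether such a posterior can be trusted at a given simulation size. Since $\mu$ is in fact fixed, the appropriate test is frequentist coverage.

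1.3. **Results and earlier work.** Theorem 2.1 gives an explicit posterior whose one-sided limits never undercover. Theorem 5.1 shows that this costs nothing to first order, provided that $H\to\infty$ and $o_{12}$ stays away from one. Theorem 6.1 treats more than two samplers by blocking. All three assume independent draws.

Micaletto (2026) proves Bernstein and Berry–Esseen bounds for $\hat\gamma$. They involve the unknown overlap, so they do not by themselves certify a given run. Grosse et al. (2015) obtain computable two-sided bounds from Markov's inequality, but at a fixed level their width does not tend to zero.

The closest mathematical work concerns a single sample. Gaffke (2005) conjectured that the Bayesian bootstrap, with an extra observation at zero, gives a valid lower limit for a non-negative mean. Vlassis and Thomas (2026) proved this, and Ming et al. (2026) studied its efficiency. For identically distributed data, their theorem is the case $n_2=0$ of ours. The direct two-sample analogue, which keeps the same prior, fails (Section 2.4).

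The reduction to two-point laws and the random chain construction in Section 3 are due to Vlassis and Thomas. Our new step is to carry out the construction for all mixtures $(1-t)P_1+tP_2$ simultaneously. Gaffke's statistic turns out to be a polynomial in $t$, the random chain does not depend on $t$, and the resulting inequality holds separately for each Bernstein coefficient. Each coefficient corresponds to one fixed design $(n_1,n_2)$. Section 4 identifies that coefficient with a distribution function and compares it with the posterior. We give the whole argument and do not assume the one-sample theorem.

## 2. A POSTERIOR DISTRIBUTION WITH GUARANTEED COVERAGE

2.1. **One imaginary draw.** Adjoin a point $x_0$ with $q_1(x_0)=1$ and $q_2(x_0)=0$, and put $w_0=0$ and $w=(w_0,\dots,w_n)$. As in the Bayesian bootstrap (Rubin, 1981), we use a flat prior for the log masses $\theta_i=\log\mu_i$ and give no mass to the other points of $\Gamma$. Thus $c_r(\mu)=\sum_{i=0}^nq_r(x_i)\mu_i$.

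To obtain a lower limit, we multiply this prior by $\mu_0/c_2(\mu)$. This is the factor that a draw at $x_0$ with label 2 would contribute to (1.3). The scale of $\mu$ is irrelevant, and on the simplex $\sum_i\mu_i=1$ the posterior density is proportional to
$$c_1(\mu)^{-n_1}\,c_2(\mu)^{-n_2-1}. \tag{2.1}$$
Let $\gamma^B$ denote $c_2(\mu)/c_1(\mu)$ under (2.1). Counting the codimensions of the faces on which $c_1$ and $c_2$ vanish shows that (2.1) is integrable exactly when at least two draws from $P_1$ have $q_2>0$. Otherwise we set $\gamma^B=0$.

Let $M(\cdot\mid v_0,\dots,v_N)$ be the density of $\sum_iD_iv_i$ when $D$ is uniform on the simplex. This is the B-spline of Curry and Schoenberg (1966). Away from the knots it is the divided difference
$$M(g\mid v_0,\dots,v_N)=N(-1)^N[v_0,\dots,v_N]\,(g-\cdot)_+^{N-1}. \tag{2.2}$$
Rescaling a pair $(q_1(x_i),q_2(x_i))$ does not change the law of $\gamma^B$. When all $w_i$ are finite we may therefore take $q_1(x_i)=1$, and a proper posterior has density proportional to
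$$g^{-n_2-1}M(g\mid 0,w_1,\dots,w_n). \tag{2.3}$$

2.2. **A sharper version.** Let $G$ be an $n\times(n+1)$ matrix of independent centered circular complex normal variables, with
$$E|G_{ji}|^2=q_{y_j}(x_i),\qquad j=1,\dots,n,\quad i=0,\dots,n.$$
The matrix $G'$ formed by columns $1,\dots,n$ has positive variances on its diagonal, so it is almost surely invertible. Let $\xi$ solve $G\xi=0$ with $\xi_0=1$, and use the squared moduli as masses:
$$\gamma^*=\frac{\sum_{i=0}^nq_2(x_i)|\xi_i|^2}{\sum_{i=0}^nq_1(x_i)|\xi_i|^2},\qquad Q(g)=\Pr(\gamma^*\le g\mid\text{data}). \tag{2.4}$$
Again the law depends on the data only through $w$. A draw of $\gamma^*$ requires one linear solve. When $w_0,\dots,w_n$ are distinct and finite, Section 4 gives the closed form
$$Q(g)=g^{-n_2}\sum_{i=0}^n\frac{e_i\,(g-w_i)_+^n}{\prod_{l\ne i}(w_l-w_i)}, \tag{2.5}$$
where $e_i$ is the average of all products of $n_2$ of the $n$ numbers $w_l$, $l\neq i$.

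2.3. **The coverage theorem.** Let $L^B_\alpha$ and $L^*_\alpha$ be the lower $\alpha$-quantiles of $\gamma^B$ and $\gamma^*$, given the data. Exchanging the two samplers gives lower limits for $1/\gamma$, whose reciprocals we denote by $U^B_\alpha$ and $U^*_\alpha$.

**Theorem 2.1.** *Suppose that $0<c_1,c_2<\infty$ and the draws are independent. For all $n_1,n_2\ge0$ with $n\ge1$, and all $\alpha\in(0,1)$,*
$$\Pr\{Q(\gamma)\le\alpha\}\le\alpha. \tag{2.6}$$
*Moreover, $L^B_\alpha\le L^*_\alpha$ and $U^*_\alpha\le U^B_\alpha$, and*
$$\Pr(L^*_\alpha\ge\gamma)\le\alpha,\qquad \Pr(U^*_\alpha\le\gamma)\le\alpha.$$
*In particular, each of $(L^B_\alpha,U^B_\alpha)$ and $(L^*_\alpha,U^*_\alpha)$ covers $\gamma$ with probability at least $1-2\alpha$.*

The proof occupies Sections 3 and 4.

2.4. **An example.** Let $q_r$ be the indicator of a set $\Gamma_r$. Put $\eta_r=P_r(\Gamma_1\cap\Gamma_2)>0$, so that $\gamma=\eta_1/\eta_2$, and let $s_r$ count the draws from $P_r$ in the intersection. If $s_1=0$ then $\gamma^*=0$. Otherwise
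$$\gamma^*\sim\frac{\mathrm{Beta}(s_1,\,n_1-s_1+1)}{\mathrm{Beta}(s_2+1,\,n_2-s_2)}, \tag{2.7}$$
with independent numerator and denominator, and with $\mathrm{Beta}(\cdot,0)=1$.

To see this, rotate the rows of each label so that $s_1+s_2-1$ equations involve only the coordinates of $\xi$ in the intersection. These determine that part of $\xi$ up to scale. Relative to its squared norm, the other two parts have independent squared norms $\mathrm{Gamma}(n_1-s_1+1)/\mathrm{Gamma}(s_1)$ and $\mathrm{Gamma}(n_2-s_2)/\mathrm{Gamma}(s_2+1)$, by the usual Wishart calculation.

Formula (2.7) gives the melded limit of Fay et al. (2015) for a ratio of proportions. When $\eta_2=1$ it gives the Clopper–Pearson limit, and (2.6) is an equality if $\eta_1^{n_1}=\alpha$. The bound is therefore attained at every level and for every design with $n_1\ge1$.

The label of the imaginary draw matters. Gaffke's construction corresponds to the prior factor $\mu_0/c_1(\mu)$. Let $\gamma^D$ denote the ratio under the resulting posterior,
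$$c_1(\mu)^{-n_1-1}c_2(\mu)^{-n_2}. \tag{2.8}$$
In the example, this replaces the denominator of (2.7) by $\mathrm{Beta}(s_2,n_2-s_2)$. Take $\eta_1=1$, $n_2=2$ and $n_1$ large. When $s_2=1$, the $\alpha$-quantile of $\gamma^D$ is close to $1/(1-\alpha)$. For $\eta_2$ slightly above $1-\alpha$, this outcome alone gives an error probability close to $2\alpha(1-\alpha)$, which exceeds $\alpha$ when $\alpha<1/2$.

2.5. **Practical implications.** Because $\Gamma$ is arbitrary, the theorem applies after group averaging (Kong et al., 2006), and after warp transformations (Meng and Schilling, 2002) chosen independently of the draws. It also applies to independent forward and reverse annealing paths started in equilibrium (Crooks, 2000).

The quantiles need not be computed accurately. Given the data, $J$ independent copies of $\gamma^*$ all exceed $\gamma$ with probability $\{1-Q(\gamma)\}^J$. By (2.6), its expectation is at most $1/(J+1)$. Thus the smallest of 19 simulated values of (2.4) is a valid 95% lower limit, with the error of the second simulation included.

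## 3. AN INEQUALITY FOR BERNSTEIN COEFFICIENTS

3.1. **A polynomial in the mixing weight.** For $t\in(0,1)$ and $z\in[0,\infty]$, let
$$u_z(t)=\frac{z-1}{1-t+tz},\qquad u_\infty(t)=\frac1t.$$
For a finite multiset $Z$, define
$$S_Z=\sum_{z\in Z}u_z(t)E_z,\qquad K_Z(t)=\Pr(S_Z\le0),$$
where the $E_z$ are independent unit exponentials. We write $Z+z$ for $Z$ with $z$ adjoined. Points equal to 1 have no effect, and we omit them until Section 3.3.

Call $a<1$ a *low* point and $b>1$ a *high* point. The rates $\ell_z=1/|u_z|$ are affine in $t$:
$$\ell_a(t)=\frac1{1-a}-t,\qquad \ell_b(t)=\frac1{b-1}+t.$$
In particular, $\ell_a+\ell_b$ is a positive constant. Put $R_Z=\prod_{z\in Z}\ell_z$, and let $\rho_Z$ be the density of $S_Z$.

The density of $u_zE_z$ at $s$ is $\ell_z(t)e^{-ts}$ times a function of $s$ that does not involve $t$. Convolution preserves the factor $e^{-ts}$. Hence, for $|Z|\ge2$,
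$$\rho_Z(0)=d(Z)R_Z(t), \tag{3.1}$$
where $d(Z)\geq 0$ *does not depend on $t$*. It is positive exactly when $Z$ contains both a low and a high point. For non-empty $Z$, conditioning on $S_Z$ gives
$$\begin{aligned}
K_{Z+a}-K_Z&=\int_0^\infty\rho_Z(s)e^{-\ell_as}\,ds=d(Z+a)R_Z,\\
K_Z-K_{Z+b}&=\int_0^\infty\rho_Z(-s)e^{-\ell_bs}\,ds=d(Z+b)R_Z.
\end{aligned}\tag{3.2}$$
By induction, $K_Z$ is a polynomial of degree less than $|Z|$. Comparing $K_{Z+a}$ and $K_{Z+b}$ with $K_{Z+a+b}$ yields, even for empty $Z$,
$$K_{Z+a}-K_{Z+b}=(\ell_a+\ell_b)\,d(Z+a+b)\,R_Z. \tag{3.3}$$
For non-empty $Z$ it follows that
$$d(Z+a)+d(Z+b)=(\ell_a+\ell_b)\,d(Z+a+b). \tag{3.4}$$

The variables $u_zE_z$ increase with $z$ in the likelihood ratio order. That order is preserved by adding an independent variable with a log-concave density (Shaked and Shanthikumar, 2007, Section 1.C). Therefore
$$\rho_{Z+z}(s)\rho_{Z+z'}(s')\ge\rho_{Z+z}(s')\rho_{Z+z'}(s)\qquad(z\le z',\ s\le s'). \tag{3.5}$$

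Let $\mathcal B_N$ be the cone of non-negative combinations of $t^j(1-t)^{N-j}$, $0\le j\le N$. Then $1$ and every $\ell_z$ belong to $\mathcal B_1$, and $\mathcal B_N\mathcal B_{N'}\subset\mathcal B_{N+N'}$. For a polynomial of degree at most $n$, let $\beta$ extract the coefficient of $\binom n{n_2}t^{n_2}(1-t)^{n_1}$ in the Bernstein basis of degree $n$. This linear functional is non-negative on $\mathcal B_N$ for all $N\le n$. For affine functions $h_1,\dots,h_n$,
$$\beta\Big(\prod_{i=1}^nh_i\Big)=\binom n{n_2}^{-1}\sum_{|I|=n_2}\ \prod_{i\in I}h_i(1)\prod_{i\notin I}h_i(0). \tag{3.6}$$

3.2. **Random chains.** Fix pairs $(a_i,b_i)$, $i=1,\dots,N$, each with one low and one high member. A *configuration* $C$ selects one member of each pair. Configurations are ordered coordinatewise. When $C$ is used as a multiset, it also contains the point $a_0=0$.

Put $\pi_i=\ell_{b_i}/(\ell_{a_i}+\ell_{b_i})$, and note that $\pi_i$ and $1-\pi_i$ lie in $\mathcal B_1$. Let $\pi_C$ be the product over $i$ of $\pi_i$ or $1-\pi_i$, according as $C$ selects $b_i$ or $a_i$.

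A *chain* $C_0,\dots,C_N$ starts with all members low and switches one pair to high at each step. We append the multiset $C_{N+1}$, obtained from $C_N$ by switching $a_0=0$ to $b_0=\infty$. Thus $K_{C_0}=1$ and $K_{C_{N+1}}=0$. The *weight* of $C_j$ is $\nu_j=K_{C_j}-K_{C_{j+1}}$, which lies in $\mathcal B_N$ by (3.3).

**Lemma 3.1.** *There is a random chain, whose law does not depend on $t$, such that for every non-decreasing function $\phi$ on configurations,*
$$E\sum_{j=0}^N\phi(C_j)\nu_j-\sum_C\phi(C)\pi_C\in\mathcal B_N. \tag{3.7}$$

*Proof.* For $N=0$ the difference is zero. We add the pairs in increasing order of their low members. Fix a chain for the first $N$ pairs. Let $(a,b)$ be the next pair, so that $a\ge a_0,\dots,a_N$, and put $\pi=\ell_b/(\ell_a+\ell_b)$. Define the constants
$$\tau_j=\frac{d(C_j+b)}{d(C_j+a)+d(C_j+b)},\qquad j=0,\dots,N+1.$$
The denominators are positive, $\tau_0=1$ and $\tau_{N+1}=0$. Applying (3.5) to $C_j$ and $C_{j+1}$ inside the integrals (3.2) gives
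$$d(C_j+b)\,d(C_{j+1}+a)\ge d(C_j+a)\,d(C_{j+1}+b).$$
Hence $\tau_j\ge\tau_{j+1}$. Choose $J\in\{0,\dots,N\}$ with $\Pr(J\ge j)=\tau_j$, and form the new chain
$$C_0+a,\ \dots,\ C_J+a,\ C_J+b,\ \dots,\ C_N+b.$$

The members derived from $C_j,\dots,C_N$ have total weight $K_{C_j+a}$ if $J\ge j$, and $K_{C_j+b}$ otherwise. By (3.2), the expected total is
$$\tau_jK_{C_j+a}+(1-\tau_j)K_{C_j+b}=K_{C_j}.$$
So $C_j+a$ and $C_j+b$ together have expected weight $\nu_j$, an absent member being given weight zero. The expected weight of $C_j+b$ alone is
$$(1-\tau_{j+1})(K_{C_j+b}-K_{C_{j+1}+b}). \tag{3.8}$$

Write $C_j=Z+a'$ and $C=C_{j+1}=Z+b'$. Equations (3.3) and (3.4) give
$$\begin{aligned}
1-\tau_{j+1}&=\frac{d(C+a)}{(\ell_a+\ell_b)\,d(C+a+b)},\\
K_{C_j+b}-K_{C_{j+1}+b}&=(\ell_{a'}+\ell_{b'})\,d(C+a'+b)\,R_Z\,\ell_b,\\
\nu_j&=(\ell_{a'}+\ell_{b'})\,d(C+a')\,R_Z .
\end{aligned}$$
Thus (3.8) equals $\kappa_j\pi\nu_j$, where
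$$\kappa_j=\frac{d(C+a'+b)}{d(C+a')}\Big/\frac{d(C+a+b)}{d(C+a)}$$
is a constant. Its four factors are positive because $C$ contains the high point $b'$. By (3.1) and (3.2),
$$\frac{d(C+a+b)}{d(C+a)}=\int_0^\infty\frac{\rho_{C+a}(-s)}{\rho_{C+a}(0)}\,e^{-\ell_bs}\,ds,$$
which is non-increasing in $a$ by (3.5). Since $a'\le a$, we obtain $\kappa_j\ge1$.

Let $\phi_0\le\phi_1$ be the restrictions of $\phi$ to configurations selecting $a$ and $b$, respectively. Given the old chain, the expected weighted sum of $\phi$ along the new chain is
$$(1-\pi)\sum_j\phi_0(C_j)\nu_j+\pi\sum_j\phi_1(C_j)\nu_j+\sum_j(\kappa_j-1)(\phi_1-\phi_0)(C_j)\,\pi\nu_j .$$
The last sum belongs to $\mathcal B_{N+1}$. Now average over the old chain and apply the induction hypothesis to $\phi_0$ and $\phi_1$. Since $\pi,1-\pi\in\mathcal B_1$, this gives (3.7) for $N+1$ pairs. □

3.3. **From chains to draws.** We can now prove the inequality behind Theorem 2.1.

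**Proposition 3.2.** *Under the assumptions of Theorem 2.1, $\Pr\{\beta(K_{w/\gamma})\le\alpha\}\le\alpha$.*

*Proof.* Let $\Lambda_r$ be the law of $p_2/p_1$ under $P_r$. Then $\Lambda_2(dz)=z\Lambda_1(dz)$ on $[0,\infty)$, and $\Lambda_1\{\infty\}=0$. Define $\lambda_-=\Lambda_1-\Lambda_2$ on $[0,1)$ and $\lambda_+=\Lambda_2-\Lambda_1$ on $(1,\infty]$. These non-negative measures have the same mass $\Delta$. If $\Delta=0$, the statistic equals one almost surely, so assume $\Delta>0$.

For $t\in[0,1]$, the mixture $(1-t)\Lambda_1+t\Lambda_2$ equals $\ell_a(t)\lambda_-(da)$ on the low points and $\ell_b(t)\lambda_+(db)$ on the high points. It can therefore be simulated in two stages:

1. With probability $\Lambda_1\{1\}$, return 1. Otherwise choose a pair according to the measure $\Delta^{-1}(\ell_a+\ell_b)\lambda_-(da)\lambda_+(db)$, whose mass is $1-\Lambda_1\{1\}$.
2. Given the pair, return $b$ with probability $\ell_b(t)/(\ell_a+\ell_b)$, and otherwise return $a$.

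The first stage does not depend on $t$. Label 1 corresponds to $t=0$, and label 2 to $t=1$.

Our statistic is symmetric in the draws. We may thus assign label 2 to a uniformly random set of $n_2$ indices, independently of the first stage. Condition on the first stage of all $n$ draws, and suppose it produced $N$ pairs. By (3.6), configuration $C$ has conditional probability $\beta(\pi_C)$, and the statistic then equals $\beta(K_C)$.

By (3.3), $\beta(K_C)$ is non-increasing in $C$. Hence $\phi(C)=1\{\beta(K_C)\le\alpha\}$ is non-decreasing. Applying $\beta$ to (3.7) gives
$$\sum_C\phi(C)\beta(\pi_C)\le E\sum_{j=0}^N\phi(C_j)\{\beta(K_{C_j})-\beta(K_{C_{j+1}})\}.$$
Along any chain, the sum on the right either vanishes or telescopes to $\beta(K_{C_j})$ for the first $j$ with $\phi(C_j)=1$. In both cases it is at most $\alpha$. □

## 4. IDENTIFYING THE DISTRIBUTIONS

In this section the data are fixed. We first treat the *generic case*, in which $w_0,\dots,w_n$ are arbitrary distinct, positive and finite numbers. The definitions (2.1), (2.4) and (2.8) still make sense, and we may take $q_1(x_i)=1$ and $q_2(x_i)=w_i$. Section 4.3 returns to the actual data.

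4.1. **The law of the null vector.** The next calculation uses the standard formula for the density of a random zero (Edelman and Kostlan, 1995), and the relation between Gaussian determinants and permanents (see Barvinok, 1999).

**Lemma 4.1.** *In the generic case, $Q(g)=\beta(K_{w/g})$, formula (2.5) holds, and $\gamma^*$ has density*
$$\frac{g^{-n_2-1}}{n+1}\sum_{i=0}^nw_ie_i\,M(g\mid w,w_i). \tag{4.1}$$

*Proof.* Write $\xi=(1,\zeta)$, $D_i=|\xi_i|^2/\|\xi\|^2$ and $g=\sum_iD_iw_i$. Column zero of $G$ is $-G'\zeta$, and this map of $\zeta$ has real Jacobian $|\det G'|^2$. The density of $\zeta$ is therefore the density of $G\xi$ at zero, multiplied by $E(|\det G'|^2\mid G\xi=0)$. The first factor is proportional to $\|\xi\|^{-2n}g^{-n_2}$. On $G\xi=0$, the Cauchy–Binet formula and Cramer's rule give $|\det G'|^2=\det(GG^\dagger)/\|\xi\|^2$.

Given $G\xi=0$, the conjugate transposes of the rows are independent normal vectors in $\xi^\perp$. Their covariance on this space is the identity for label 1. For label 2 it is
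$$\Sigma=W-\frac{W\xi\xi^\dagger W}{\xi^\dagger W\xi},\qquad W=\operatorname{diag}(w).$$
In an orthonormal eigenbasis of $\Sigma$ on $\xi^\perp$, all entries are independent. The expected squared modulus of the determinant is then the permanent of their variances. This is $n_1!\,n_2!$ times the sum of the principal minors of $\Sigma$ of order $n_2$, namely
$$n_1!\,n_2!\sum_{|I|=n_2}\Big(\prod_{l\in I}w_l\Big)\Big(1-\sum_{i\in I}\frac{D_iw_i}{g}\Big)=\frac{n!}{g}\sum_{i=0}^nD_iw_ie_i .$$
When $W$ is the identity, $D$ is uniform on the simplex. In general, therefore, $D$ has density $g^{-n_2-1}\sum_iD_iw_ie_i$ with respect to the uniform law. Weighting the uniform law by $(n+1)D_i$ doubles the knot $w_i$. This proves (4.1).

Next let $z_i=w_i/g$, where $g$ is not a knot. Partial fractions give
$$K_{w/g}(t)=\sum_{i:z_i<1}\prod_{l\ne i}\frac{u_{z_i}}{u_{z_i}-u_{z_l}}=\sum_{i=0}^n(1-z_i)_+^n\prod_{l\ne i}\frac{1-t+tz_l}{z_l-z_i}.$$
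By (3.6), $\tilde Q(g)=\beta(K_{w/g})$ equals the right side of (2.5).

Let $I(v)$ be the polynomial of degree at most $n$ that interpolates $(g-v)_+^n$ at $w_0,\dots,w_n$. Lagrange's formula shows that $g^{n_2}\tilde Q(g)$ is $\binom n{n_2}^{-1}$ times the coefficient of $(-v)^{n_1}$ in $I$. By Newton's formula and (2.2),
$$\frac{\partial I(v)}{\partial w_i}=[w,w_i](g-\cdot)_+^n\prod_{l\ne i}(v-w_l)=-\frac{M(g\mid w,w_i)}{n+1}\prod_{l\ne i}(w_l-v).$$
Hence $\partial\tilde Q/\partial w_i=-g^{-n_2}e_iM(g\mid w,w_i)/(n+1)$. Since $\tilde Q$ is homogeneous of degree zero in $(g,w)$, Euler's identity shows that $\tilde Q'(g)$ is (4.1). Finally, $\tilde Q$ is continuous and vanishes for small $g$, so $\tilde Q=Q$. □

4.2. **Comparison with the posterior.** The null vector falls between the two possible labels of the imaginary draw. We write $\le_{st}$ for stochastic order.

**Lemma 4.2.** *In the generic case, $\gamma^B\le_{st}\gamma^*\le_{st}\gamma^D$.*

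*Proof.* We first verify a classical property of B-splines: for $v<v'$, the ratio $M(g\mid w,v')/M(g\mid w,v)$ is non-decreasing in $g$. By continuity, we may suppose that all $n+3$ knots are distinct.

For $\lambda>0$, consider $M(\cdot\mid w,v')-\lambda M(\cdot\mid w,v)$. It has compact support, and its $n$th derivative is constant on each of the $n+2$ intervals between knots. That derivative has at most $n+1$ sign changes. By Rolle's theorem, each of the $n$ differentiations adds at least one sign change, so the original function has at most one. As $\lambda$ is arbitrary, the ratio is monotone. It is non-decreasing because the mean of a B-spline is the average of its knots.

Since $\sum_iD_i=1$, we have $(n+1)M(g\mid w)=\sum_iM(g\mid w,w_i)$. The density of $\gamma^*$ divided by that of $\gamma^B$ is thus proportional to
$$\frac{\sum_iw_ie_i\,M(g\mid w,w_i)}{\sum_iM(g\mid w,w_i)}. \tag{4.2}$$
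The numbers $w_ie_i$ are ordered as the $w_i$ are. Indeed, the terms containing $w_iw_l$ cancel in $w_ie_i-w_le_l$, leaving a non-negative multiple of $w_i-w_l$. By the property just proved, the weights in (4.2) move toward larger $w_i$, in likelihood ratio order, as $g$ increases. So (4.2) is non-decreasing, and $\gamma^B\le_{st}\gamma^*$.

Exchanging the samplers while keeping the same $n+1$ points gives $1/\gamma^D\le_{st}1/\gamma^*$. □

4.3. **Proof of Theorem 2.1.** Return to the actual data, with $w_0=0$. Approximate the numbers $q_r(x_i)$ from above, monotonically, by generic ones.

Construct all the matrices $G$ from the same standard normal variables. Since the limiting $G'$ is invertible, $\gamma^*$ converges almost surely. Also $K_{w/g}(t)$ converges for every $t\in(0,1)$, because $u_z(t)$ is continuous on $[0,\infty]$ and the term with $w_0=0$ gives $S_{w/g}$ a continuous law. These polynomials have degree at most $n$, so their coefficients converge too. The same argument shows that the limit $\beta(K_{w/g})$ is continuous in $g>0$. Lemma 4.1 therefore gives
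$$Q(g)=\beta(K_{w/g})\qquad\text{for all }g>0.$$
Proposition 3.2 now proves (2.6). By continuity of $Q$, the event $L^*_\alpha\ge\gamma$ implies $Q(\gamma)\le\alpha$.

Under the same approximation, the functions (2.1) and (2.8) increase to their limits. Whenever the limit is integrable, the normalized densities converge in total variation, and the ratio $c_2(\mu)/c_1(\mu)$ converges in the interior of the simplex. Each inequality of Lemma 4.2 thus persists whenever the posterior concerned is proper. If (2.1) is improper, $\gamma^B=0$. In all cases $L^B_\alpha\le L^*_\alpha$. The assertions about upper limits follow by exchanging the samplers. □

## 5. ASYMPTOTIC LENGTH

5.1. **The posterior and the retrospective likelihood.** Consider a proper posterior $c_1(\mu)^{-N_1}c_2(\mu)^{-N_2}$ with positive exponents and $N_1+N_2=n+1$. This covers both (2.1) and (2.8). Let $V_r\sim\mathrm{Gamma}(N_r)$ be independent of each other and of $\mu$, and set
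$$T=\log\{c_2(\mu)/c_1(\mu)\}+\log(V_1/V_2). \tag{5.1}$$
Given $\mu$, the density of $T$ is a constant times $e^{N_1T}c_1^{N_1}c_2^{N_2}(e^Tc_1+c_2)^{-n-1}$. The integral of $(\sum_i\lambda_i\mu_i)^{-n-1}$ over the simplex is proportional to $\prod_i\lambda_i^{-1}$. Hence the marginal density of $T$ is proportional to
$$\exp\{\psi(T)+(N_1-n_1-1)T\},\qquad\psi(T)=n_1T-\sum_{i=1}^n\log\{e^Tq_1(x_i)+q_2(x_i)\}. \tag{5.2}$$

Up to a constant, $\psi$ is the retrospective log likelihood of Geyer (1994). Kong et al. (2006, Section 5.3) discuss why it yields the right estimate with the wrong variance. Equation (5.1) gives a finite-sample explanation: apart from the imaginary draw, it is the posterior of $\log\gamma$ convolved with independent noise whose variance is about $1/n_1+1/n_2$.

5.2. **Agreement with the information bound.** Let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal law.

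**Theorem 5.1.** *Fix $\alpha\in(0,1)$. Consider any sequence of two-sample problems with independent draws and $H\to\infty$. The sample space, densities and allocation may vary along the sequence. For either pair of limits in Theorem 2.1,*
$$\begin{aligned}
\log L_\alpha&=\log\hat\gamma-z_\alpha\sqrt{(1-o_{12})/H}+o_p(H^{-1/2}),\\
\log U_\alpha&=\log\hat\gamma+z_\alpha\sqrt{(1-o_{12})/H}+o_p(H^{-1/2}).
\end{aligned}$$

The remainder is negligible relative to the standard error whenever $o_{12}$ stays away from one. The overlap may tend to zero.

*Proof.* Passing to subsequences, we may assume that $o_{12}\to\omega\in[0,1]$. Let $T_0=\log(\gamma n_1/n_2)$ and $v=f_1p_1/(f_1p_1+f_2p_2)$. Then
$$\psi'(T_0)=\sum_{y_i=1}\{1-v(x_i)\}-\sum_{y_i=2}v(x_i),\qquad-\psi''(T_0)=\sum_iv(x_i)\{1-v(x_i)\}.$$
Each of these three sums has mean $H$ and variance at most $H$. Thus $\psi'(T_0)=O_p(H^{1/2})$ and $-\psi''(T_0)/H\to1$ in probability. Also, the number of draws of each label with $q_1q_2>0$ diverges. Both posteriors are therefore proper with probability tending to one.

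Direct differentiation gives $|\psi'''|\le|\psi''|$, so $\psi''(T)/\psi''(T_0)$ lies between $e^{-|T-T_0|}$ and $e^{|T-T_0|}$. With probability tending to one, $\psi$ therefore has a maximizer $\hat T$, and $\hat T=T_0+O_p(H^{-1/2})$. By (1.1), $\hat T=\log(\hat\gamma n_1/n_2)$.

It follows from (5.2) that the conditional log density of $\sqrt H(T-\hat T)$, minus its value at zero, converges in probability to $-s^2/2$, uniformly on compact sets. Concavity controls the tails, so this conditional law converges to $N(0,1)$.

Since $\min(n_1,n_2)\ge H$ and $H(1/n_1+1/n_2)=o_{12}$,
$$\sqrt H\{\log(V_1/V_2)-\log(n_1/n_2)\}\ \Rightarrow\ N(0,\omega).$$
The two terms of (5.1) are independent. Dividing characteristic functions shows that the conditional laws of $\sqrt H\log(\gamma^B/\hat\gamma)$ and $\sqrt H\log(\gamma^D/\hat\gamma)$ both converge in probability to $N(0,1-\omega)$. The ordering in Section 4.3 gives the same limit for $\gamma^*$. Convergence of quantiles proves the first expansion, and the second follows by symmetry. □

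## 6. USING MORE THAN TWO SAMPLERS

Suppose now that $P_1,\dots,P_k$ can all be sampled, and that the target is still $c_2/c_1$. Group averaging reduces this problem to the previous one.

Fix integers $m_s=mf_s>0$, with $\sum_sf_s=1$. A *block of type $r$*, for $r=1,2$, consists of $m_s$ draws from each $P_s$ and one extra draw from $P_r$. Let $y_1,\dots,y_m$ be the labels of the $m$ common draws. On $\Gamma^{m+1}$ define
$$\bar q_r(x_1,\dots,x_{m+1})=\operatorname*{ave}_{\varsigma}\ q_r(x_{\varsigma(m+1)})\prod_{j=1}^mq_{y_j}(x_{\varsigma(j)}), \tag{6.1}$$
where $\varsigma$ ranges over all permutations. Up to a multinomial factor, this is a coefficient of the polynomial $\prod_i\sum_sz_sq_s(x_i)$. For fixed $k$ it can be computed with a number of operations polynomial in $m$.

The integral of $\bar q_r$ is $c_r\prod_sc_s^{m_s}$, so the ratio of the two integrals is $\gamma$. We apply Section 2 with blocks as draws and $\bar q_2/\bar q_1$ as $w$.

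For comparison, let $F=\operatorname{diag}(f_s)$, $p_{\rm mix}=\sum_sf_sp_s$ and $O=(\int p_rp_s/p_{\rm mix}\,d\mu)_{r,s}$. By Kong et al. (2006, equation (3.3)), the information bound for $\log\gamma$ from $n$ draws is $\sigma^2/n$, where
$$\sigma^2=a^\top\{O+O(F^{-1}-O)^-O\}a,\qquad a=(-1,1,0,\dots,0)^\top. \tag{6.2}$$
We call the samplers *connected* if $O$ is irreducible.

**Theorem 6.1.** *Suppose that all draws are independent and $0<c_s<\infty$ for every $s$.*

*(i) The blocked limits satisfy Theorem 2.1 for every block size and all numbers of blocks of the two types.*

*(ii) Fix $k$ connected samplers, positive rational fractions $f_s$ and $\alpha<1/2$. Use $B/2$ blocks of each type, so that there are $n=B(m+1)$ draws in all. For every sufficiently large admissible $m$ there is a constant $\sigma_m$ such that, for either pair of limits,*
$$\sqrt n\,\log(U_\alpha/L_\alpha)\to2z_\alpha\sigma_m\quad\text{in probability as }B\to\infty.$$
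*Moreover, $\limsup_{m\to\infty}\sigma_m\le\sigma$.*

Part (i) holds because $\bar q_2/\bar q_1$ is permutation invariant. Its law for a block of type $r$ is thus the same as its law under the normalized $\bar q_r$. Part (ii) is proved in the Appendix. It does not require $P_1$ and $P_2$ themselves to overlap. A related information constant arises for shuffled data on a finite alphabet (Shvets, 2026).

## 7. THE PARADOX REVISITED AND SOME FUTURE WORK

7.1. **What remains of the paradox.** For independent bridge sampling, there is no infinite regress. The posterior requires no integral over $\Gamma$, and Section 2.5 shows that even a short second simulation can be used without losing the guarantee.

Prior knowledge that $\gamma$ lies in a given interval is also easy to use. Restricting the prior to such measures simply truncates the posterior of $\gamma$, because the constraint is evaluated only at measures supported on $x_0,\dots,x_n$. We do not claim coverage for the renormalized truncated posterior. Intersecting our interval with the known range does preserve coverage.

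Our prior is improper, and it differs for the two ends of the interval. Some such difference is unavoidable. If a single continuous posterior gave valid lower and upper limits at all levels, its distribution function at the true value would be exactly uniform. That is impossible when $\Gamma$ is finite.

7.2. **Some future work.** Theorem 2.1 does not cover successive states of a Markov chain, and any extension will need assumptions on its mixing. For $k>2$, we reach the information bound only in the limit of large blocks. It would be valuable to find a comparable guarantee that uses the whole pooled sample at once.

## APPENDIX: PROOF OF THEOREM 6.1(ii)

Let $\tilde p_r$ be the normalized $\bar q_r$. Put $\tilde p=(\tilde p_1+\tilde p_2)/2$ and $\Psi=(\tilde p_2-\tilde p_1)/\tilde p$, with $\Psi=0$ where $\tilde p=0$. Then $\Psi$ is symmetric and $|\Psi|\le2$. Define
$$\delta=\int\Psi^2\tilde p=\int\Psi(\tilde p_2-\tilde p_1).$$
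The overlap (1.2) of the two block distributions is $1-\delta/4$. If $\delta<4$, Theorem 5.1 gives the stated convergence with $\sigma_m^2=(m+1)\delta/(1-\delta/4)$. It suffices to prove that $\limsup m\delta\le\sigma^2$.

The matrix $FO$ is irreducible with unit column sums. For any vector $b$ whose entries sum to zero, the equation $(I-FO)v=b$ therefore has a solution. Put $\varphi=\sum_sv_sp_s/p_{\rm mix}$ and $\varphi_s=\varphi-\int\varphi\,dP_s$. These functions are bounded, and
$$\sum_sb_sp_s=\sum_sf_s\varphi_sp_s. \tag{A.1}$$
For $b=a$, multiplying by $\varphi$ and integrating gives $\sum_sf_s\operatorname{Var}_s\varphi=a^\top Ov$. This equals (6.2), because $(F^{-1}-O)(v-a)=Oa$.

Let $X=(X_1,\dots,X_m)$ be the common draws of a block. For an integrable $h$ and a bounded $A$, write
$$\langle h,A\rangle=E\int\Psi(X,x)A(X)h(x)\,\mu(dx).$$
Suppose that $y_j=s$ and $A$ does not involve $X_j$. Exchanging $x$ and $X_j$ then gives $\langle\varphi_sp_s,A\rangle=\langle p_s,A\varphi_s(X_j)\rangle$. Put $\bar p=(p_1+p_2)/2$. For $h=\sum_sb_sp_s$, (A.1) now yields
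$$\langle h,A\rangle=\sum_sf_s\operatorname*{ave}_j\big\{\langle\bar p,A\varphi_s(X_j)\rangle+\langle p_s-\bar p,A\varphi_s(X_j)\rangle\big\}, \tag{A.2}$$
where $j$ ranges over the draws of label $s$ not involved in $A$.

Each $p_s-\bar p$ is again of the form $\sum_rb_rp_r$ with $\sum_rb_r=0$. Take $m$ large enough that every $m_s\ge3$. Starting from $\delta=\langle p_2-p_1,1\rangle$, apply (A.2) three times, each time to the remaining terms of this form. We obtain
$$\delta=\langle\bar p,A_1\rangle+\langle\bar p,A_2\rangle+\sum_s\langle p_s,A_{3,s}\rangle .$$
Here $A_1=m^{-1}\sum_j\varphi_{y_j}(X_j)$, with $\varphi$ taken for $b=a$, so $EA_1^2=\sigma^2/m$. The variable $A_2$ is a sum over ordered pairs of distinct draws, with coefficients $O(m^{-2})$. Each $A_{3,s}$ is a sum over ordered triples of distinct draws, with coefficients $O(m^{-3})$. Every summand is a product of bounded centered functions, one for each draw involved. Summands with different index sets are orthogonal, so
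$$EA_2^2=O(m^{-2}),\qquad EA_{3,s}^2=O(m^{-3}).$$

By the Cauchy–Schwarz inequality and the symmetry of $\Psi$, we have $|\langle\bar p,A\rangle|\le(\delta\,EA^2)^{1/2}$. Also $|\langle p_s,A\rangle|\le2(EA^2)^{1/2}$. Consequently,
$$m\delta\le\sqrt{m\delta}\,\{\sigma+O(m^{-1/2})\}+O(m^{-1/2}),$$
which gives $\limsup m\delta\le\sigma^2$. □
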